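# Sharp order of the thrust reserve for convexification of subspace constrained linear systems with many thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear optimal control problems in which the state is confined to a subspace and each of $k$ thrusters has a lower and an upper bound on its magnitude. The standard convex relaxation can be lossy even for $k=2$. The loss is measured by the thrust reserve, the increase in the upper bound needed to reproduce every relaxed transfer. It is assumed that the system is controllable on the subspace and that some unit command to each thruster can be offset by the others with a fixed gain. The worst-case reserve is then of exact order $k$ for general subspaces. When the constraints couple the thrusters in the same way along every axis, it is of exact order $\sqrt{k\log k}$ in the plane and $\sqrt{k}$ in three or more dimensions. These two upper bounds come from a new plank theorem in the maximum norm. In the general and planar cases, no polynomial time relaxation has a better exponent unless P = NP.

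**Keywords:** Optimal control theory; State constraints; Lossless convexification; Plank theorems; Discrepancy

## 1. Introduction

This paper determines how far the lossless convexification theorem of Harris and Açıkmeşe (2014) extends from one thruster to many. That theorem treats a linear system whose state must stay in a subspace and whose control must stay in an annulus. Under a strong controllability criterion, filling in the hole of the annulus produces no spurious optimal solutions.

A formation of vehicles has one annulus per vehicle, and the state constraint ties their controls together. Moving one control out of its hole can move another into its own. Section 6 shows that this destroys losslessness for two vehicles. The natural question is then how much extra thrust makes up for the relaxation.

The main contribution is the answer, up to constant factors. Suppose that the system is controllable on the subspace and that the minimum thrust is $\rho_1$. Suppose also that some unit command to each thruster can be offset by commands of size at most $\alpha$ to the others. Call the constraints isotropic if they couple the thrusters in the same way along every axis. The worst-case reserve for $k$ thrusters is as follows.

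| Constraints | Reserve |
|---|---|
| General | $\Theta(\alpha\rho_1 k)$ |
| Isotropic, two dimensions | $\Theta(\alpha\rho_1\sqrt{k\log k})$ |
| Isotropic, any fixed dimension $d\ge3$ | $\Theta(\alpha\rho_1\sqrt{k})$ |

Lossless convexification was developed by Açıkmeşe and Ploen (2007) and Açıkmeşe and Blackmore (2011), and it is surveyed by Malyuta et al. (2022). Later results for one annulus address fixed final times (Kunhippurayil, Harris, & Jansson, 2021) and discrete time (Luo, Echigo, & Açıkmeşe, 2024). Malyuta and Açıkmeşe (2020) allow several inputs, but their state constraints may be active only at isolated times. None of these results bounds the loss when several annuli are coupled over an interval.

The geometric core of the problem is to find a short vector outside a union of cylinders. The plank theorem of Bang (1951), in the form due to Ball (1991), gives a reserve of order $k$. The upper bound in the first row is a direct application of it. The complex plank theorem (Ball, 2001) is stronger, but it controls a Euclidean norm, whereas a thrust limit is a maximum norm. Gaussian rounding with a union bound (Luo, Sidiropoulos, Tseng, & Zhang, 2007; So, Ye, & Zhang, 2008) gives order $k^{1/2+1/d}\sqrt{\log k}$ in the isotropic case. Applied directly, these tools therefore give $k$ in the plane and $k^{5/6}\sqrt{\log k}$ in space. Theorem 8 replaces both by the sharp orders.

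Several ideas in the proofs are borrowed. The planar proof maximizes a subharmonic potential, following Ball (2001), Ortega-Moreno (2021), and Glazyrin, Karasev, and Polyanskii (2021). The spatial proof must remove a logarithm, as in the discrepancy theorem of Spencer (1985). It uses a steered random walk (Bansal, 2010; Lovett & Meka, 2015) that repairs one violated constraint at a time (Moser & Tardos, 2010). Densities on a cube with small directional derivatives have been used in vector balancing (Guo, Fang, & Lu, 2026). The sign matrices in the lower bounds are standard in discrepancy theory. The main new step separates the thrusters that can become expensive to repair and places most of them far from their holes in advance.

Section 2 states the problem and the results. Section 3 collects tools, Section 4 proves the plank theorem, and Section 5 derives the upper bounds. Sections 6 through 8 give the examples that prove the lower bounds.

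The following notation is used. The Euclidean norm is $\|\cdot\|$, standard basis vectors are $e_l$, and $\nabla^2$ is the Laplacian. For a tuple $z=(z_1,\dots,z_k)$ of scalars or vectors, $\|z\|_\infty=\max_i\|z_i\|$ and $\|z\|_q=(\sum_i\|z_i\|^q)^{1/q}$. For a subspace $L\subset\mathbb R^k$, the space $L\otimes\mathbb R^d$ consists of the $z\in(\mathbb R^d)^k$ with $(\langle e_l,z_i\rangle)_{i=1}^k\in L$ for each $l$.

## 2. Problem formulation

The control is $u=(u_1,\dots,u_k)$ with $u_i\in\mathbb R^d$, and $0<\rho_1\le\rho_2$. The non-convex problem with reserve $\Delta\ge0$ is

$$
\begin{aligned}
\textbf{P0}(\Delta)\qquad \min\quad & J=m(t_f,x(t_f))+\int_{t_0}^{t_f}\sum_i\ell(\|u_i(t)\|)\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bu+Ew,\quad x(t_0)=x_0,\\
& \rho_1\le\|u_i(t)\|\le\rho_2+\Delta,\quad i=1,\dots,k,\\
& Cu(t)\le f,\quad x(t)\in\mathcal X,\quad b(t_f,x(t_f))=0 .
\end{aligned}
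$$

Here $\mathcal X$ is a subspace and $t_f>t_0$ is fixed or free. The control and the known input $w$ are bounded and measurable, and control constraints hold almost everywhere. The functions $m$ and $b$ are affine, and $\ell$ is convex and nondecreasing. The relaxation has one slack variable per thruster:

$$
\begin{aligned}
\textbf{P1}\qquad \min\quad & J=m(t_f,x(t_f))+\int_{t_0}^{t_f}\sum_i\ell(\Gamma_i(t))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bu+Ew,\quad x(t_0)=x_0,\\
& \|u_i(t)\|\le\Gamma_i(t),\quad \rho_1\le\Gamma_i(t)\le\rho_2,\\
& Cu(t)\le f,\quad x(t)\in\mathcal X,\quad b(t_f,x(t_f))=0 .
\end{aligned}
$$

The changes of control that disturb neither linear constraint form the subspace
$$\mathcal L=\{z\in(\mathbb R^d)^k: Bz\in\mathcal X,\ Cz=0\}.$$

**Criterion 1.** Both of the following hold.

(i) There is a matrix $F$ with $(A+BF)\mathcal X\subset\mathcal X$ and $CF=0$ such that $\mathcal X$ is the reachable subspace of $\dot x=(A+BF)x+Bv$, $v\in\mathcal L$.

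(ii) For a given $\alpha\ge1$ and each $i$, some $z\in\mathcal L$ has $\|z_i\|=1$ and $\|z\|_\infty\le\alpha$.

Part (i) is the strong controllability condition of Harris and Açıkmeşe (2014) when $C=0$. For any $C$, it follows from their condition for time-varying problems. Part (ii) holds for some $\alpha$ unless the constraints leave a thruster no freedom at all.

The problem is *isotropic* if $\mathcal L=L\otimes\mathbb R^d$ for a subspace $L\subset\mathbb R^k$. An example is a formation of point masses whose positions obey linear relations with scalar coefficients, with $C=0$. Define
$$g_1(k)=k,\qquad g_2(k)=\sqrt{k\ln(2k)},\qquad g_\nu(k)=\sqrt k\quad(\nu\ge3).$$

**Theorem 2.** *Suppose that Criterion 1 holds. Let $\nu=d$ if the problem is isotropic and $\nu=1$ otherwise. Let $\Delta=K\alpha\rho_1g_\nu(k)$, where $K$ is a sufficiently large absolute constant. For every feasible $\{\bar x,\bar u,\Gamma\}$ of P1, there is a feasible $\{x,u\}$ of P0$(\Delta)$ with the same final time and final state and with $\|u(t)-\bar u(t)\|_\infty\le\Delta$. If $\bar u$ is piecewise continuous, then so is $u$.*

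Let $J_0^*(\Delta)$ and $J_1^*$ denote the infimal costs. When $\ell$ is constant, as in minimum time problems, the theorem gives
$$J_0^*(\Delta)\le J_1^*\le J_0^*(0).$$
If $\rho_2-\Delta\ge\rho_1$, one may instead solve P1 with upper bound $\rho_2-\Delta$. Every transfer found in this way can be flown within the true bounds.

The next theorem shows that none of the three orders can be improved.

**Theorem 3.** *Let $d\ge1$ and $\nu\in\{1,d\}$. There are $c>0$ and $k_0$, depending only on $d$, with the following property. For all $k\ge k_0$, $\alpha\ge1$, and $0<\rho_1\le\rho_2$, there is a time-invariant minimum time problem that satisfies Criterion 1, is isotropic if $\nu=d$, and has P1 feasible and P0$(c\alpha\rho_1g_\nu(k))$ infeasible.*

The last theorem is not tied to the relaxation P1.

**Theorem 4.** *Fix $d\ge1$, $\nu\in\{1,d\}$, and $0<\varepsilon<1/\nu$. Consider problems with rational data, $w=0$, $\rho_1=1$, and $\rho_2=50d$ that satisfy Criterion 1 with $\alpha=1$ and are isotropic if $\nu=d$. It is NP-hard to distinguish those with P0$(0)$ feasible from those with P0$(k^{1/\nu-\varepsilon})$ infeasible.*

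Thus, unless P = NP, no relaxation whose feasibility can be decided in polynomial time improves the exponent of $k$ in the general or planar case. For $\nu\ge3$, Theorem 4 does not match Theorem 2.

## 3. Useful results from linear systems and convex analysis

The first result is a standard chattering argument with an exact terminal correction.

**Lemma 5.** *Suppose that Criterion 1(i) holds. Let $\{\bar x,\bar u\}$ satisfy the dynamics with $\bar x(t)\in\mathcal X$. Let $z:[t_0,t_f]\to\mathcal L$ be bounded and measurable, and let $\eta>0$. There is a trajectory $\{x,u\}$ in $\mathcal X$ with the same endpoints such that $Cu=C\bar u$ and*
$$u=\bar u+\sigma z+r,$$
*where $\sigma$ is a step function with values $\pm1$ and $r$ is continuous with $\|r(t)\|_\infty\le\eta$.*

**Proof.** Let $\sigma_N$ alternate between $1$ and $-1$ on $2N$ equal subintervals. Consider
$$\dot\xi=(A+BF)\xi+Bv,\qquad \xi(t_0)=0 .$$
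Its response $\xi_N$ to $v=\sigma_Nz$ lies in $\mathcal X$. The functions $\xi_N$ are uniformly Lipschitz and $\sigma_N$ tends weakly to zero, so $\xi_N\to0$ uniformly.

The controllability Gramian gives a continuous input $v_N$ with values in $\mathcal L$ that steers $0$ to $-\xi_N(t_f)$. It depends linearly on $\xi_N(t_f)$, so $v_N\to0$ uniformly. Let $\xi$ be the response to $\sigma_Nz+v_N$. For large $N$, take $x=\bar x+\xi$, $\sigma=\sigma_N$, and $r=v_N+F\xi$. □

The second result is the equal-width case of Ball's plank theorem, rescaled.

**Theorem 6** (Ball, 1991). *Let $\varphi_1,\dots,\varphi_n$ be linear functionals of norm at least $1/\alpha$ on a finite-dimensional real normed space, and let $c_1,\dots,c_n\in\mathbb R$. Some $z$ of norm at most $\alpha n$ satisfies $|\varphi_i(z)-c_i|\ge1$ for all $i$.*

Two more known facts are needed. For $q\ge2$ and $z,h\in\mathbb C^n$,
$$\tfrac12\left(\|z+h\|_q^2+\|z-h\|_q^2\right)\le\|z\|_q^2+(q-1)\|h\|_q^2 \tag{1}$$
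(Ball, Carlen, & Lieb, 1994). Also, marginals of integrable log-concave functions are log-concave (Prékopa, 1973). The latter yields bounded random vectors whose coordinates are well spread.

**Lemma 7.** *Let $L'\subset\mathbb R^n$ be a subspace of dimension $n'\ge1$. There are a random vector $\xi\in L'\cap[-1,1]^n$ and numbers $v_j\ge0$, with $\sum_jv_j\le100\sqrt{nn'}$, that have the following property. If $h\in L'$ and $h_i\ge1/2$, then $\xi_i$ has a density bounded by $(\sum_jv_jh_j^2)^{1/2}$.*

**Proof.** Let $a(t)=1-\max(0,2|t|-1)^3$ and $\chi=\max(0,a)^3$. The function $\chi$ is even, log-concave, and $C^2$. It equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. On $(-1,1)$, put $V=-\ln\chi$. Since $|a'|\le6$ and $|a''|\le24$ there,
$$0\le\chi V''=3a\,(a'^2-aa'')\le180 .$$

For $\epsilon>0$, let $\xi$ have density $p$ on $L'$ proportional to $e^{-\epsilon\|\xi\|^2/2}\prod_j\chi(\xi_j)$. Set $v_j=\epsilon+\mathbb E\,V''(\xi_j)$. The density is $C^2$ with compact support, so $\int\partial_h^2p=0$ and $\int\operatorname{div}(\xi p)=0$. These identities give
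$$\int_{p>0}\frac{(\partial_hp)^2}{p}=\sum_jv_jh_j^2,\qquad n'=\mathbb E\sum_j\left(\epsilon\xi_j^2+\xi_jV'(\xi_j)\right)\ge\epsilon\,\mathbb E\|\xi\|^2 .\tag{2}$$

Unless $\xi_j$ vanishes identically, its density has the form $\chi\mu_j$, where $\mu_j$ is even and log-concave by Prékopa's theorem. Hence $\mu_j$ is nonincreasing on $[0,\infty)$, and
$$\mathbb E\,V''(\xi_j)\le180\,\mu_j(\tfrac12),\qquad \mathbb E\,\xi_j^2\ge\mu_j(\tfrac12)/12 .$$
Thus $\mathbb E\,V''(\xi_j)\le2160\,\mathbb E\,\xi_j^2$, which also holds if $\xi_j\equiv0$. By (2), $\sum_jv_j\le\epsilon n+2160\,n'/\epsilon$. Optimizing $\epsilon$ gives the stated bound on the sum.

Finally, let $p_i$ be the density of $\xi_i$. The function $h_ip_i'$ is a marginal of $\partial_hp$. By the Cauchy–Schwarz inequality and (2),
$$\sup p_i\le\tfrac12\int|p_i'|\le\int|\partial_hp|\le\Big(\sum_jv_jh_j^2\Big)^{1/2}.\qquad\square$$

## 4. Plank theorem in the maximum norm

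Throughout this section, $L\subset\mathbb R^n$ is a subspace containing vectors $T^1,\dots,T^n$ with
$$T^i_i=1,\qquad \|T^i\|_\infty\le\alpha .\tag{3}$$

**Theorem 8.** *Suppose that (3) holds and $d\ge2$. For any $c_1,\dots,c_n\in\mathbb R^d$, there is a $z\in L\otimes\mathbb R^d$ with $\|z_i-c_i\|\ge1$ for all $i$ and*
$$\|z\|_\infty\le\begin{cases}13\,\alpha\sqrt{n(2+\ln n)},& d=2,\\ K_1\alpha\sqrt n,& d\ge3,\end{cases}$$
*where $K_1$ is an absolute constant.*

**Proof for $d=2$.** Identify $\mathbb R^2$ with $\mathbb C$. Put $q=2+\ln n$ and $\ln^+=\max(0,\ln)$. The function
$$\Theta(z)=100\alpha^2q\sum_j\ln^+|z_j-c_j|-\|z\|_q^2$$
is continuous and tends to $-\infty$ at infinity. Let $z$ maximize it on $L\otimes\mathbb C$.

Suppose that $|z_i-c_i|<1$, and average $\Theta(z+3\omega T^i)$ over $|\omega|=1$. No term of the sum decreases, because $\ln^+|\cdot|$ is subharmonic. The $i$th term rises from zero to at least $\ln2$. By (1) and $\|T^i\|_q\le e\alpha$, the squared norm rises by at most $9e^2\alpha^2q$. Since $9e^2<100\ln2$, this contradicts maximality.

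Next average $\Theta(\omega z/2)$. By Jensen's formula, the mean of $\ln^+|\omega z_j/2-c_j|$ is at least
$$\ln^+\max(|z_j|/2,|c_j|)\ge\ln^+|z_j-c_j|-\ln3 .$$
Maximality gives $\frac34\|z\|_q^2\le100\alpha^2qn\ln3$, and the bound follows. □

For $d\ge3$ it suffices to treat $d=3$, since the centers can be projected onto the first three axes. The plan is to drive each offending coordinate out of its hole by a Brownian motion in $L\otimes\mathbb R^3$. Transience limits the time spent on each coordinate. Coordinates that approach the upper bound receive large weights, so that later motion tends to spare them.

A *level vector* is an element $\lambda\in\{0,1,2,\dots\}^n$. Put $J_s(\lambda)=\{j:\lambda_j\ge s\}$, and call $\lambda$ *admissible* if
$$|J_s(\lambda)|\le2^{-34s}n\quad\text{for all }s\ge1 .$$
There are finitely many admissible level vectors. The *price* of index $i$ is
$$\pi_i(\lambda)=\min\Big\{\frac1{\alpha^2n}\sum_j2^{39\lambda_j}h_j^2:\ h\in L,\ h_i=1\Big\}.\tag{4}$$
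It is nondecreasing in each $\lambda_j$. The next lemma says that, apart from indices that can be moved within a small subspace, few indices are expensive at once.

**Lemma 9.** *For each $s\ge1$, there are a set $D_s$ of indices, a subspace $L_s\subset L$, and vectors $U^i\in L_s$ for $i\in D_s$, such that:*

*(a) $\dim L_s\le2^{1-28s}n$, $\;U^i_i\ge1/2$, and $\sum_{i\in D_s}(U^i_j)^2\le2\alpha^2n$ for every $j$;*

*(b) for every admissible $\lambda$, at most $64^{-s}n$ indices $i\notin D_s$ have $\pi_i(\lambda)\ge32^s$.*

**Proof.** Start with $D_s=\emptyset$ and $L_s=\{0\}$. While (b) fails for some admissible $\lambda$, perform the following step.

Let $S=\{i\notin D_s:\pi_i(\lambda)\ge32^s\}$, so that $|S|>64^{-s}n$. Let $M$ be the matrix with columns $T^i$, $i\in S$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the span of the rows of $M$ indexed by $J_s(\lambda)$. Write
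$$T^i=U^i+H^i,\qquad U^i=M\Pi e_i,\qquad H^i=M(I-\Pi)e_i .$$
Both parts lie in $L$, and $H^i$ vanishes on $J_s(\lambda)$. Every row of $M\Pi$ and of $M(I-\Pi)$ has squared norm at most $\alpha^2|S|$.

Admissibility gives
$$\sum_{j\notin J_s(\lambda)}2^{39\lambda_j}\le n\sum_{l=0}^{s-1}32^l\le\frac{32^sn}{31}.$$
By (4) and homogeneity,
$$32^s\sum_{i\in S}(H^i_i)^2\le\frac1{\alpha^2n}\sum_{j\notin J_s(\lambda)}2^{39\lambda_j}\sum_{i\in S}(H^i_j)^2\le\frac{32^s|S|}{31}.$$
Hence at least half of the indices in $S$ have $|H^i_i|\le1/2$, and therefore $U^i_i\ge1/2$. Add these indices to $D_s$, keep their vectors $U^i$, and add the range of $M\Pi$ to $L_s$.

Each step adds at least $|S|/2$ indices, so the sizes $|S|$ sum to at most $2n$. This proves the last bound in (a) and shows that there are at most $2\cdot64^s$ steps. Each step raises $\dim L_s$ by at most $2^{-34s}n$, which proves the first bound. □

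The indices in $D_s$ are handled by starting most of them far from their holes. On $\mathbb R^3$, define
$$\phi(y)=(1+\|y\|^2)^{-1/2},\qquad\text{so that}\qquad \nabla^2\phi=-3(1+\|y\|^2)^{-5/2}.\tag{5}$$

**Lemma 10.** *There is a $z^0\in L\otimes\mathbb R^3$ with $\|z^0\|_\infty\le\alpha\sqrt{3n}$ and*
$$\sum_{s\ge1}32^s\sum_{i\in D_s}\phi(z^0_i-c_i)\le136\,n .$$

**Proof.** By Lemma 9(a), only finitely many $D_s$ are nonempty. For each such $s$, let $\zeta^s\in L_s\otimes\mathbb R^3$ consist of three independent copies of the vector that Lemma 7 gives for $L_s$. Take the $\zeta^s$ independent, and set
$$z^0=\alpha\sqrt n\sum_s2^{-s}\zeta^s .$$
The norm bound always holds.

Fix $s$ and condition on the other summands. For $i\in D_s$, the vector $z^0_i$ has a density bounded by $\delta_i^3$, where
$$\delta_i=\frac{2^s}{\alpha\sqrt n}\Big(\sum_jv_j(U^i_j)^2\Big)^{1/2}.$$
Since $\phi(y)\le1/\|y\|$,
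$$\mathbb E\,\phi(z_i^0-c_i)\le\delta_i+\delta_i^3\int_{\|y\|\le1/\delta_i}\frac{dy}{\|y\|}\le8\delta_i .$$
Lemmas 7 and 9(a) give $\sum_jv_j\le142\cdot2^{-14s}n$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in D_s}\delta_i\le\frac{2^s}{\alpha\sqrt n}\left(n\cdot2\alpha^2n\cdot142\cdot2^{-14s}n\right)^{1/2}\le17\cdot64^{-s}n .$$
The sum in the statement therefore has mean at most $136n$, and some realization satisfies the bound. □

**Proof of Theorem 8 for $d=3$.** Put $R=K_1\alpha\sqrt n$ and
$$\psi(y)=(1-\|y\|^2/R^2)^{-37},\qquad \|y\|<R .$$
Take $K_1$ large enough that $\psi(z_j^0)\le2$ for all $j$. The proof has three parts.

*(i) The process.* Start at $z(0)=z^0$. Let $\lambda_j(t)$ be the largest integer $s\ge0$ such that $\psi(z_j)$ has been at least $2^{37s}$ at some time up to $t$. Then $\lambda(0)=0$, and $\lambda(t)$ is nondecreasing.

Whenever no index is active, choose the least $i$ with $\|z_i-c_i\|<1$. If there is none, stop. Otherwise, $i$ becomes *active* and remains so until $\|z_i-c_i\|=2$. While $i$ is active, let $h(t)$ be the minimizer in (4) for $\pi_i(\lambda(t))$, and let
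$$dz_j=h_j(t)\,dW,\qquad j=1,\dots,n,$$
where $W$ is a single standard Brownian motion in $\mathbb R^3$. Also stop as soon as $\lambda(t)$ is inadmissible. Denote the stopping time by $\tau$.

The level vector changes finitely often. Since $h_i=1$, each completed active period requires $W$ to move a distance of at least one. Thus $h$ switches finitely often in bounded time, and the process is well defined. It stays in $L\otimes\mathbb R^3$. It stops no later than the first time a coordinate reaches a level $s$ with $2^{-34s}n<1$. Hence every $\psi(z_j)$ is bounded, and $\|z\|_\infty<R$ throughout.

It remains to show that $\tau$ is finite and that $\lambda(\tau)$ is admissible with positive probability.

*(ii) The total price.* By Itô's formula and (5), $\phi(z_i-c_i)$ is a supermartingale with values in $(0,1]$. While $i$ is active, its drift is at most $-\frac32\,5^{-5/2}<-1/40$. For every stopping time $\sigma$, it follows that
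$$\mathbb E[\text{time after }\sigma\text{ during which }i\text{ is active}]\le40\,\mathbb E\big[\phi(z_i(\sigma)-c_i);\ \sigma<\tau\big].\tag{6}$$
In particular, $\mathbb E\,\tau\le40n$.

Let $\sigma_{i,s}$ be the first time before $\tau$ at which $\pi_i(\lambda(t))\ge32^s$, with $\sigma_{i,s}=\infty$ if there is none. Let $\theta_{i,s}$ be the active time of $i$ after $\sigma_{i,s}$. With $i(t)$ denoting the active index,
$$P:=\int_0^\tau\pi_{i(t)}(\lambda(t))\,dt\le32\tau+\sum_{s\ge1}32^{s+1}\sum_i\theta_{i,s}.$$

For $i\in D_s$, Eq. (6) with $\sigma=0$ gives $\mathbb E\,\theta_{i,s}\le40\,\phi(z^0_i-c_i)$. For $i\notin D_s$, Eq. (6) with $\sigma=\sigma_{i,s}$ gives $\mathbb E\,\theta_{i,s}\le40\Pr(\sigma_{i,s}<\tau)$.

Prices never decrease. Therefore, every index with $\sigma_{i,s}<\tau$ has price at least $32^s$ at the last level vector before $\tau$, which is admissible. By Lemma 9(b), on each path at most $64^{-s}n$ such indices lie outside $D_s$. Together with Lemma 10, this gives
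$$\mathbb E\,P\le32\cdot40\,(n+136n+n)\le2\cdot10^5\,n .\tag{7}$$

*(iii) The levels.* The definition of $\lambda_j$ gives $1-\|z_j\|^2/R^2>2^{-\lambda_j-1}$. Direct differentiation then shows that
$$0\le\tfrac12\nabla^2\psi(z_j)\le K_2\,2^{39\lambda_j}/R^2$$
for an absolute constant $K_2$. By Itô's formula, (4), and (7),
$$\mathbb E\sum_j\psi(z_j(\tau))\le2n+\frac{K_2\alpha^2n}{R^2}\,\mathbb E\,P\le3n,$$
provided that $K_1^2\ge2\cdot10^5K_2$.

Each $\psi(z_j)$ is a bounded nonnegative submartingale. Doob's maximal inequality gives
$$\mathbb E\,|J_s(\lambda(\tau))|\le3\cdot2^{-37s}n .$$
By Markov's inequality, $\lambda(\tau)$ is inadmissible with probability at most $\sum_{s\ge1}3\cdot8^{-s}=3/7$. On the complementary event, the process stopped because $\|z_i-c_i\|\ge1$ for all $i$. □

## 5. Proof of convexification with reserve

The plank theorems are first put in the form needed for chattering.

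**Lemma 11.** *Suppose that Criterion 1(ii) holds, and let $\nu$ be as in Theorem 2. For every $a\in(\mathbb R^d)^k$ and $\rho>0$, there is a $z\in\mathcal L$ with $\|a_i\pm z_i\|\ge\rho$ for all $i$ and both signs, and with $\|z\|_\infty\le K_3\alpha\rho\,g_\nu(k)$. The constant $K_3$ is absolute.*

**Proof.** By scaling, let $\rho=1$. Let $z^i\in\mathcal L$ be the vector that Criterion 1(ii) provides for thruster $i$.

If $\nu=1$, the functionals $z\mapsto\langle z^i_i,z_i\rangle$ have norm at least $1/\alpha$ on $(\mathcal L,\|\cdot\|_\infty)$. Apply Theorem 6, using each functional twice, with centers $\pm\langle z^i_i,a_i\rangle$.

If $\nu=d\ge2$, the vectors $T^i=(\langle z^i_i,z^i_j\rangle)_j$ lie in $L$ and satisfy (3). Duplicating every coordinate preserves (3). Apply Theorem 8 with $n=2k$ and centers $\pm a_i$. □

**Proof of Theorem 2.** Choose a measurable function $a(t)$ with finitely many values such that $\|a(t)-\bar u(t)\|_\infty\le\rho_1/2$. If $\bar u$ is piecewise continuous, choose a step function. Apply Lemma 11 to each value with $\rho=2\rho_1$ to obtain $z(t)\in\mathcal L$. Then apply Lemma 5 with $\eta=\rho_1/2$.

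The resulting trajectory satisfies the dynamics, the linear constraints, and the boundary conditions. Moreover,
$$\|u_i\|\ge\|a_i+\sigma z_i\|-\rho_1\ge\rho_1,\qquad \|u_i-\bar u_i\|\le2K_3\alpha\rho_1g_\nu(k)+\rho_1/2 .$$
Since $\alpha g_\nu(k)\ge1/2$, the last quantity is at most $\Delta$ when $K\ge2K_3+1$. Hence $\|u_i\|\le\rho_2+\Delta$. □

## 6. Example 1: minimum time flight of two vehicles

Let $d\ge2$ and $\rho_1\le\rho_2=1$. Two vehicles must move together while the second is carried by a current:
$$\dot y_1=u_1,\qquad \dot y_2=u_2+e_1,\qquad y_1=y_2 .$$
The goal is to travel from $0$ to $e_1$ in minimum time. The problem is time-invariant and isotropic, and Criterion 1 holds with $\alpha=1$.

The relaxation has optimal time one, with $u_1\equiv e_1$ and $u_2\equiv0$. In P0$(\Delta)$, the relation $u_2=u_1-e_1$ gives
$$2\langle u_1,e_1\rangle=\|u_1\|^2+1-\|u_2\|^2\le(1+\Delta)^2+1-\rho_1^2 .$$
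Thus $J_0^*(0)\ge(1-\rho_1^2/2)^{-1}>1$. Equality is attained by two equal legs with
$$u_1=(1-\rho_1^2/2)\,e_1\pm\rho_1(1-\rho_1^2/4)^{1/2}e_2 .$$
Both problems have solutions, but their costs differ. A transfer in unit time is possible exactly when $\Delta\ge\sqrt{1+\rho_1^2}-1$, using $u_1=e_1\pm\rho_1e_2$.

## 7. Example 2: formations that need the full reserve

Regard $\mathbb R^\nu$ as the span of the first $\nu$ axes of $\mathbb R^d$. Vectors $n_1,\dots,n_k\in\mathbb R^N$ with $1\le\|n_i\|_\infty\le\alpha$, together with constant loads $w_i$, define a formation of point masses:
$$\ddot y_i=u_i-w_i,\qquad (y,\dot y)\in\mathcal X=\mathcal L\times\mathcal L,\qquad \mathcal L=\{(Vn_i)_i:V\in\mathbb R^{\nu\times N}\}.\tag{8}$$
There is no constraint $Cu\le f$. The goal is to move in minimum time from rest at a nonzero point of $\mathcal L$ to rest at the origin.

The problem is isotropic if $\nu=d$. Criterion 1(i) holds with $F=0$. For part (ii), choose an entry with $|n_{ij}|\ge1$ and take $V=e_1e_j^T/n_{ij}$. The state stays in $\mathcal X$ exactly when $u(t)-w\in\mathcal L$ almost everywhere. A slow enough transfer makes $\|u(t)-w\|_\infty$ arbitrarily small.

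For an integer $Q\ge1$, let
$$\mathcal P_Q=\{p\in Q^{-1}\mathbb Z^{\nu+1}:\|p\|_\infty=1\}.$$
It has at most $\kappa Q^\nu$ points, where $\kappa=2(\nu+1)3^\nu$. Every $U\in\mathbb R^{\nu\times(\nu+1)}$ has a null vector $p^*$ with $\|p^*\|_\infty=1$. Rounding any such vector gives $p\in\mathcal P_Q$ with
$$\|p-p^*\|_\infty\le\frac1{2Q},\qquad \|Up\|\le\frac1{2Q}\sum_j\|Ue_j\| .\tag{9}$$

**Proof of Theorem 3.** Let $N=(\nu+1)M$, and split $\mathbb R^N$ into $M$ blocks of size $\nu+1$. Let $\mathcal S\subset\{\pm1\}^N$. Use two kinds of vehicles in (8).

- For each block and each $p\in\mathcal P_Q$, let $n_i$ equal $p$ on that block and zero elsewhere, with $w_i=0$.
- For each $\epsilon\in\mathcal S$ and each $l\le\nu$, let $n_i=\alpha\epsilon$ and $w_i=(\rho_2-\rho_1)e_l$.

Since $\|w_i\|<\rho_2$, P1 is feasible.

Suppose that P0$(\Delta)$ is feasible. At some time, the controls $u_i=Vn_i+w_i$ satisfy all thrust bounds. By (9) and the lower bounds on the first kind of vehicle, the absolute values of the entries in each block of $V$ sum to at least $2Q\rho_1$. Some row $v$ of $V$ therefore has $\|v\|_1\ge2QM\rho_1/\nu$. The upper bounds on the second kind give
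$$\Delta+\rho_1\ge\alpha\max_{\epsilon\in\mathcal S}\langle v,\epsilon\rangle .\tag{10}$$
The parameters are now chosen in each case.

For $\nu=1$, take $M=1$, $Q=\lfloor k/(2\kappa)\rfloor$, and all sign vectors. The maximum in (10) is $\|v\|_1$, which is at least of order $\rho_1k$.

For $\nu=2$, take $M=\lfloor\log_8(k/4)\rfloor$, $Q=\lfloor\sqrt{k/(2\kappa M)}\rfloor$, and all $8^M$ sign vectors. The maximum is again $\|v\|_1$, which is at least of order $\rho_1\sqrt{k\ln k}$.

For $\nu\ge3$, take $Q=1$ and $M=\lfloor k/(2\kappa)\rfloor$. Keep $N$ columns of a Sylvester–Hadamard matrix of order between $N$ and $2N$, and let $\mathcal S$ consist of the rows and their negatives. The columns are orthogonal, so the maximum is at least $\|v\|\ge\|v\|_1/\sqrt N$. This is at least of order $\rho_1\sqrt k$.

For large $k$, each kind has at most $k/2$ vehicles, and duplicates bring the total to $k$. In every case, (10) gives $\Delta\ge(c'\alpha g_\nu(k)-1)\rho_1$, with $c'>0$ depending only on $d$. Take $c=c'/2$ and $k_0$ large. □

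## 8. Example 3: formations that encode a coloring problem

Given a family of three-element subsets of $\{1,\dots,N\}$, it is NP-complete to decide whether the points can be colored with two colors so that no triple is monochromatic (Lovász, 1973).

**Proof of Theorem 4.** Let $\mathcal H\subset\{0,1\}^N$ consist of the basis vectors and the indicator vectors of the triples. Let $Q\ge10$. Call $(p,s)\in\mathcal P_Q$, with $p\in\mathbb R^\nu$, *retained* if $\|p\pm se_1\|_\infty\ge1/10$ for both signs.

In (8), use one vehicle with vector $(p,sh)\in\mathbb R^{\nu+N}$ for each $h\in\mathcal H$ and each retained point. Take $w=0$ and a rational initial state. Criterion 1 holds with $\alpha=1$, and $k\le\kappa|\mathcal H|Q^\nu$.

Choose $Q=10|\mathcal H|^r$, where the integer $r$ depends only on $d$ and $\varepsilon$ and is large enough that
$$\beta:=50d+k^{1/\nu-\varepsilon}\le50d+\kappa|\mathcal H|Q^{1-\nu\varepsilon}<Q/\nu .$$
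The construction takes polynomial time. Write $V=[V_0\ \ V_1]$, where $V_0$ is $\nu\times\nu$.

Suppose that $\chi\in\{\pm1\}^N$ is a valid coloring. Take $V_0=20I$ and $V_1=20e_1\chi^T$. Since $\chi^Th=\pm1$ on $\mathcal H$, every $Vn_i$ has norm between $2$ and $40d$. Apply Lemma 5 to a transfer with $\|\bar u(t)\|_\infty\le1/2$, using $z_i=Vn_i$ and $\eta=1/2$. This shows that P0$(0)$ is feasible.

Conversely, suppose that P0$(k^{1/\nu-\varepsilon})$ is feasible. Then some $V$ has $1\le\|Vn_i\|\le\beta$ for all $i$. Fix $h\in\mathcal H$ and put $U=[V_0\ \ V_1h]$. The basis vectors of $\mathbb R^{\nu+1}$ are retained, so the columns of $U$ have norm at most $\beta$.

Let $(p^*,s^*)$ be any null vector of $U$ with maximum norm one. By (9), its rounding has an image of norm at most $(\nu+1)\beta/(2Q)<1$, and so it is not retained. Hence $\|p^*\pm s^*e_1\|_\infty<1/5$ for one sign, which forces $|s^*|>4/5$. This holds for every such null vector, so $V_0$ is invertible.

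It follows that $V_0^{-1}V_1h=-p^*/s^*$ is within $1/4$ of $e_1$ or $-e_1$ in the maximum norm. Thus the linear function $\gamma(h)=e_1^TV_0^{-1}V_1h$ satisfies $3/4<|\gamma(h)|<5/4$ on $\mathcal H$. Color point $j$ by the sign of $\gamma(e_j)$. A monochromatic triple would have $|\gamma(h)|>9/4$, so the coloring is valid. □

## 9. Summary and conclusions

Lossless convexification on a state subspace does not extend from one thruster to two. Under Criterion 1, it survives up to a thrust reserve. In units of $\alpha\rho_1$, the worst-case reserve has order $k$ in general, $\sqrt{k\log k}$ for planar isotropic problems, and $\sqrt k$ for isotropic problems in three or more dimensions.

The constants have not been optimized, and the spatial one is very large. No running time is claimed for constructing the corrected control. Two questions remain open. The first is the best exponent attainable by polynomial time relaxations of isotropic problems with $d\ge3$. The second is whether isotropy can be replaced by the assumption that every thruster can be commanded in every direction.

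## References

Açıkmeşe, B., & Blackmore, L. (2011). Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica*, 47(2), 341–347.

Açıkmeşe, B., & Ploen, S. R. (2007). Convex programming approach to powered descent guidance for Mars landing. *Journal of Guidance, Control, and Dynamics*, 30(5), 1353–1366.

Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104, 535–543.

Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society*, 33, 433–442.

Ball, K., Carlen, E. A., & Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 463–482.

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 990–993.

Bansal, N. (2010). Constructive algorithms for discrepancy minimization. In *IEEE Symposium on Foundations of Computer Science*.

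Glazyrin, A., Karasev, R., & Polyanskii, A. (2021). Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382.

Guo, S., Fang, E. X., & Lu, J. (2026). Vector balancing via directional total variation. Preprint (cited from memory; no result of it is used).

Harris, M. W., & Açıkmeşe, B. (2014). Lossless convexification of non-convex optimal control problems for state constrained linear systems. *Automatica*, 50(9), 2304–2311.

Kunhippurayil, S., Harris, M. W., & Jansson, O. (2021). Lossless convexification of optimal control problems with annular control constraints. *Automatica*, 133, 109848.

Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*.

Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5), 1573–1582.

Luo, D., Echigo, K., & Açıkmeşe, B. (2024). Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748.

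Luo, Z.-Q., Sidiropoulos, N. D., Tseng, P., & Zhang, S. (2007). Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 18(1), 1–28.

Malyuta, D., & Açıkmeşe, B. (2020). Lossless convexification of optimal control problems with semi-continuous inputs. *IFAC-PapersOnLine*, 53(2), 6843–6850.

Malyuta, D., Reynolds, T. P., Szmuk, M., Lew, T., Bonalli, R., Pavone, M., & Açıkmeşe, B. (2022). Convex optimization for trajectory generation. *IEEE Control Systems Magazine*, 42(5), 40–113.

Moser, R. A., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), Article 11.

Ortega-Moreno, O. (2021). The complex plank problem, revisited. arXiv:2111.03961.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

So, A. M.-C., Ye, Y., & Zhang, J. (2008). A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4), 910–920.

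Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2), 679–706.
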